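# The price of nonlinearity in cross-validation: optimal estimation of prediction metrics when training is not reproducible

Claude

*Autonomous unpublished manuscript*

## Abstract

Two runs of a learning algorithm often return different prediction functions. We determine how accurately a nonlinear performance metric of such an algorithm can be estimated from its own training data. Suppose that one observation moves the *distribution* of the fitted function by at most $\beta$, where $n^{-1}\le\beta\le n^{-1/2}$. Linear metrics with a Lipschitz loss are then estimable at the root-$n$ rate, but pathwise differentiable metrics need not be. For the sensitivity-constrained rate of negative prediction, with an ROC curve of smoothness $s\in(1,3)$, the minimax error over all resampling methods is of order $n^{-1/2}+(\beta/\log n)^{s/(s+2)}$. For an $s$-smooth function of means, the exponent is $s/3$. A lower bound for general metrics shows that essentially three derivatives are needed to match the linear case. We construct estimators that attain these rates and give confidence intervals that are valid up to the resulting thresholds.

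**Keywords:** prediction; cross-validation; algorithmic stability; ROC curve; minimax estimation; polynomial approximation

## 1 Introduction

A prediction function is usually trained on all available observations, and its performance must then be estimated from those same observations. Cross-validation (CV) does this by withholding $m$ observations at a time. For a metric that is linear in the data distribution, one may take $m=1$. Benkeser et al. (2020) pointed out that nonlinear metrics are different: a small $m$ inflates a second-order remainder, while a large $m$ evaluates fits that differ from the final one. Their examples were the area under the ROC curve (AUC) and the sensitivity-constrained rate of negative prediction (SCRNP).

Those authors proposed estimating nuisance parameters outside the validation sample. They proved weak convergence for a fixed number of folds, around the average performance of the fold-specific fits, and noted the lack of a general theory for many folds. Their analysis raises a more basic question. Is the conflict over $m$ a defect of particular estimators, or does nonlinearity make the problem itself harder?

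Subsequent theory allows many folds when the algorithm is stable (Austern and Zhou, 2020; Bayle et al., 2020; Lei, 2025). For average losses, Zou et al. (2026) give sharp rates for $K$-fold CV, and Nachum et al. (2026) give lower bounds. Chen and Lei (2026) and O'Connell and Speiser (2026) treat pairwise statistics such as the AUC. For randomized algorithms, the usual practice is to condition on the random seed (Elisseeff et al., 2005; Bayle et al., 2020), so that stability makes the fits from neighboring samples close to one another.

Many algorithms do not behave in this way. In neural network training, a minute perturbation can have about the same effect as a new seed (Summers and Dinneen, 2021). The distribution of the fit may nonetheless be stable (Raginsky et al., 2016; Zhu et al., 2023). For a linear metric that is enough, because the loss can be averaged over seeds. For a nonlinear metric it is not, because scores from different fits are not comparable, a difficulty noted by Forman and Scholz (2010).

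In this work, we answer the question above for algorithms that are stable in distribution. Table 1 summarizes the results. The lower bounds cover every method that refits the algorithm polynomially many times on resamples of the data. To our knowledge, they are the first to separate nonlinear from linear metrics for all such methods.

**Table 1.** Optimal errors for $n^{-1}\le\beta\le n^{-1/2}$. Conditions are given in Sections 4 and 5.

| Metric | Order of error | Root-$n$ estimation |
|---|---|---|
| Linear; AUC (under strong stability) | $n^{-1/2}$ | always |
| Function of means, $s>3$ | $n^{-1/2}$ | always |
| Function of means, $s<3$ (worst case) | $n^{-1/2}+(\beta/\log n)^{s/3}$ | iff $\beta\lesssim n^{-3/(2s)}\log n$ |
| SCRNP, $1<s<3$ | $n^{-1/2}+(\beta/\log n)^{s/(s+2)}$ | iff $\beta\lesssim n^{-1/2-1/s}\log n$ |

Several of our tools come from elsewhere. Polynomial approximation and moment matching are established methods of functional estimation (Lepski et al., 1999; Cai and Low, 2011; Wu and Yang, 2016). Their use for many small batches with different parameters is due to Tian et al. (2017) and Vinayak et al. (2019), which are the closest works technically. In our problem the analyst also chooses the batch size, that choice changes the quantity being measured, and the batches are dependent. We handle the dependence with a covariance argument in the style of Kale et al. (2011), Kumar et al. (2013) and Bayle et al. (2020). One of our estimators telescopes over approximations of the metric, in the spirit of Giles (2008). Jia et al. (2024) instead telescope over successive fits.

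## 2 Preliminaries

### 2.1 Notation and parameter of interest

The sample $S_n$ consists of $n$ independent copies of $O=(X,Y)\sim P_0$, with empirical distribution $P_n$. The outcome is binary: cases have $Y=1$, controls have $Y=0$, and $g_0=\mathrm{pr}(Y=1)$. A prediction function $\psi$ maps covariates to scores in $[0,1]$. A metric $\Phi(\psi)$ is a functional of the law of $(\psi(X),Y)$. We write $F_{\psi,y}$ for the distribution function of $\psi(X)$ given $Y=y$, and $\|\psi-\psi'\|_\infty$ for the essential supremum under $P_0$.

A *learner* maps a sample $S$ of size at most $n$ and a random seed $\xi$ to a fit $\psi_{S,\xi}$, whose law does not depend on the order of $S$. All maps are assumed measurable. We write $\psi_j$ for a fit to $j$ independent observations. For any function $h$ of a fit, we put $\bar h(S)=\mathrm E_\xi h(\psi_{S,\xi})$.

The performance of the final fit is $\phi_{0,\psi_n}=\Phi(\psi_n)$. Our target is its mean over runs on the observed data,
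$$\bar\phi_n=\bar\Phi(S_n).$$
If an estimator $\phi_n$ does not use the seed of the final fit, then
$$\mathrm E(\phi_n-\phi_{0,\psi_n})^2=\mathrm E(\phi_n-\bar\phi_n)^2+\mathrm E\,\mathrm{var}(\phi_{0,\psi_n}\mid S_n).$$
The two targets coincide when all runs perform equally well, even if they return different functions.

The learner and $P_0$ may change with $n$, and all bounds are for sufficiently large $n$. Constants $C$ and $c$ depend only on the metric and on quantities declared fixed. We write $\|\cdot\|_2$ for the $L^2$ norm. With $r=\lceil s\rceil-1$, the norm $\|f\|_{C^s}$ is the maximum of the supremum norms of the derivatives of order at most $r$ and the $(s-r)$-Hölder constants of those of order $r$.

### 2.2 Stability in distribution

A learner is *$\beta$-stable* if, for every $S$ with $|S|<n$ and every observation $o$, two seeds can be coupled so that
$$\mathrm E\|\psi_{S,\xi}-\psi_{S\cup o,\xi'}\|_\infty\le\beta.$$
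It is *strongly $\beta$-stable* if the distance is at most $\beta$ almost surely. The coupling need only exist, and the analyst does not know it. When $X$ has no atoms, predictions at the training points are unrestricted, so interpolating learners are allowed.

A learner whose predictions are uniformly stable for each seed, in the sense of Bousquet and Elisseeff (2002), is strongly stable. For another example, draw $\psi$ from an arbitrary prior reweighted by $\exp\{-\beta\sum_{o\in S}L(\psi,o)\}$, where $L\in[0,1]$. One observation changes this law by at most $\beta$ in total variation, so the learner is $\beta$-stable.

We assume throughout that $n^{-1}\le\beta\le n^{-1/2}$. A learner with $\beta=o(n^{-1})$ asymptotically ignores its data. The upper limit is the usual condition for root-$n$ estimation of linear metrics.

### 2.3 Resampling estimators

Fix $A\ge2$. A *resampling estimator* sees $S_n$ and calls the learner at most $n^A$ times. For each call, it selects a training sample of at most $n$ of the observations, with repetition allowed. The selection may be random and may depend on everything seen so far. The learner uses a new, unobserved seed and returns $\psi(X_1),\dots,\psi(X_n)$.

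This definition includes sample splitting, $K$-fold and nested CV, leave-pair-out CV, bootstrap corrections, and the estimators of Benkeser et al. (2020). The *minimax error* over a class of learners and distributions is the infimum, over resampling estimators, of the largest value of $\|\phi_n-\bar\phi_n\|_2$ in the class. Our lower bounds use covariates in $[0,1]^2$.

## 3 Analysis of resampling estimators

Existing estimators can fail even for the quadratic metric $\Phi(\psi)=(P_0\psi-1/2)^2$. Let $X$ be uniform on $[0,1]$.

First consider the average of plug-in estimates over $K$ folds of size $m$. Take the $\beta$-stable learner $\psi_S(x)=1/2+x/4+\min\{(n-|S|)\beta,1/4\}$. The bias is at least
$$\tfrac14\min(m\beta,\tfrac14)+\frac1{192\,m}\ge c\beta^{1/2}\ge cn^{-1/2}.$$
No choice of $K$ makes it negligible at the root-$n$ scale.

Next let the learner reproduce the training outcomes and otherwise predict a constant $\xi$, drawn uniformly from $\{0,1\}$. Every run has performance $1/4$. Pooling the validation predictions gives an estimator with mean $1/(4K)$. The cross-validated one-step estimator contributes $1/4-(\xi-\hat p)^2$ from each fold, where $\hat p$ is the training-sample estimate of $P_0\psi$. Whether it uses training predictions or nested CV, $\hat p$ is independent of $\xi$. This estimator therefore has mean at most zero.

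Both failures can be repaired for this metric (Section 5.3). For less smooth metrics there is an obstruction that no estimator avoids. Let $\nu_0$ be a law of score and outcome whose two conditional score densities are at least a fixed $\gamma>0$ on $[0,1]$. Let $\chi$ satisfy $|\chi|\le1/2$ and have conditional mean zero given the outcome. Define
$$d\nu_t=(1+t\chi)\,d\nu_0,\qquad \varphi(t)=\Phi(\nu_t),\qquad -1\le t\le1.$$
Pathwise differentiability concerns the derivative of $\varphi$ at zero. The relevant quantity here is instead $\mathcal E_k(\varphi)$, the uniform distance on $[-1,1]$ from $\varphi$ to the polynomials of degree at most $k$.

**Theorem 1.** *Let $\Phi$ be any metric for which $\varphi$ is continuous. There is a constant $C_1=C_1(A,\gamma)$ such that the minimax error over $\beta$-stable learners is at least*
$$\tfrac12\,\mathcal E_k(\varphi),\qquad k=\lceil C_1(\log n/\beta)^{1/3}\rceil.$$
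*If $\varphi$ is not constant, the minimax error is also at least $cn^{-1/2}$.*

**Corollary 1.** *If the minimax error is $O(n^{-1/2})$ when $\beta=n^{-1/2}$, then $\varphi$ belongs to $C^s$ on compact subintervals of $(-1,1)$ for every $s<3$.*

The proofs are in Appendix D. The cube root has a simple explanation. Resolving polynomials of degree $k$ requires about $k^2/\log n$ validation observations for each fit. Withholding that many can move the fit by $\beta k^2/\log n$, and this exceeds the resolution $1/k$ once $k^3>\log n/\beta$.

## 4 Alternative CV-based estimators

We approximate the metric by polynomial functionals and estimate each without bias from the validation scores of a single fit. Scores from different fits are never compared.

For a polynomial $q$ on $\mathbb R^d$ of degree at most $m$, let $\hat q_m(z_1,\dots,z_m)$ be its polar form. This is the unique symmetric function that is affine in each argument and equals $q(z)$ when all arguments equal $z$. For independent, identically distributed $Z_i$, it satisfies $\mathrm E\hat q_m(Z_1,\dots,Z_m)=q(\mathrm EZ_1)$.

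**Lemma 1.** *If $z_1,\dots,z_m\in[0,1]^d$ have mean $\bar z$, then*
$$|\hat q_m(z_1,\dots,z_m)|\le|q(\bar z)|+\sum_{r\ge1}\Big(\frac{e^3d^2}{mr}\Big)^{r/2}\sum_{|\alpha|=r}|\partial^\alpha q(\bar z)|.$$

The lemma, proved in Appendix A, will allow degree $k$ with $m$ of order $k^2/\log k$.

Now let $T(\psi)=T(\psi;O_1,\dots,O_m)$ be any bounded symmetric function of the $m$ pairs $(\psi(X_i),Y_i)$. For fixed $\psi$, define its mean and gradient by
$$\tau(\psi)=\mathrm E\,T(\psi),\qquad \dot T_\psi(o)=m\{\mathrm E\,T(\psi;o,O_2,\dots,O_m)-\tau(\psi)\}.$$
Draw $B=\lceil n\log n\rceil$ validation sets $V_1,\dots,V_B$ of size $m$, independently and uniformly. Train once on the complement of each, and put
$$\mathrm{CV}(T)=\frac1B\sum_{i=1}^BT(\psi_{S_n\setminus V_i,\xi_i};V_i).$$

**Theorem 2.** *Let the learner be $\beta$-stable and let $m\le n/2$. Suppose that any two possible fits, with $\delta=\|\psi-\psi'\|_\infty$, satisfy*

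*(i) $|\tau(\psi)-\tau(\psi')|\le\lambda\delta$;*

*(ii) $\|T(\psi)-T(\psi')\|_2\le a\delta+b\delta^{1/2}$;*

*(iii) $\|T(\psi)\|_2\le v$.*

*Then, with $D_T(o)=\mathrm E\,\dot T_{\psi_{n-m}}(o)$,*
$$\|\mathrm{CV}(T)-\bar\tau(S_n)-P_nD_T\|_2\le m\lambda\beta+2m^{1/2}(a\beta+b\beta^{1/2})+v\Big(\frac mn+B^{-1/2}\Big).\tag{1}$$

The proof is in Appendix B. The center in (1) refers to the full sample, and the fits need not converge. Taking $m=1$ recovers the error $O(n^{-1/2}+\beta)$ for a linear metric with a Lipschitz loss.

## 5 Examples

### 5.1 Area under the ROC curve

The leave-pair-out estimator (Airola et al., 2011) withholds each case–control pair in turn and reports the proportion of pairs ranked correctly. We set it to $1/2$ if there are no such pairs.

**Proposition 1.** *Fix $\gamma,H>0$. Suppose that the learner is strongly $\beta$-stable, that $g_0\in[\gamma,1-\gamma]$, and that every fit has conditional score densities at most $H$. Then the leave-pair-out estimator of the AUC satisfies $\|\phi_n-\bar\phi_n\|_2\le C(n^{-1/2}+\beta)$.*

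The AUC thus costs nothing in rate. Apart from a factor that does not involve the fit, it is already a polynomial of degree two.

### 5.2 Sensitivity-constrained rate of negative prediction

Fix a required sensitivity $1-\rho$. The SCRNP is the probability that a score is at most $F_{\psi,1}^{-1}(\rho)$. Define
$$u_\psi(x)=F_{\psi,1}(\psi(x)),\qquad R_\psi(u)=\mathrm{pr}\{u_\psi(X)\le u\mid Y=0\}.$$
The function $R_\psi$ is the ROC curve up to a reflection. When it and $F_{\psi,1}$ are continuous at the threshold, $\Phi(\psi)=g_0\rho+(1-g_0)R_\psi(\rho)$.

Fix $s\in(1,3)$, $H\ge2$ and $0<\gamma\le\min(\rho,1-\rho)/4$. Let $\mathcal C_s(\beta)$ be the class of distributions and $\beta$-stable learners such that:

- $g_0\in[\gamma,1-\gamma]$;
- every fit has conditional score densities at most $H$;
- every fit has $\|R_\psi\|_{C^s[\rho-\gamma,\rho+\gamma]}\le H$.

The differentiability assumption of Benkeser et al. (2020, Corollary 1) corresponds roughly to $s=2$.

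#### 5.2.1 Proposed estimator of SCRNP

Put $k=\lceil(\log n/\beta)^{1/(s+2)}\rceil$ and $m=\lceil Mk^2/\log k\rceil$, where $M$ is a sufficiently large constant. Appendix C constructs a polynomial $\kappa$ of degree at most $k$ with
$$\int_0^1\kappa(u)(u-\rho)^j\,du=I(j=0)\ \ (j=0,1,2),\qquad |\kappa(u)|\le\frac{Ck}{(1+k|u-\rho|)^6}\ \ (-1\le u\le2).\tag{2}$$

Suppose a validation sample has $m_1$ cases and $m_0$ controls. If either number is below $\gamma m/2$, set $T=0$. Otherwise, write $\kappa=\sum_{i=1}^{m_1}w_ib_i$, where $b_i$ is the $\mathrm{Beta}(i,m_1+1-i)$ density, and set
$$T=\sum_{i=1}^{m_1}w_i\hat F_0(c_{(i)}).$$
Here $c_{(i)}$ are the ordered case scores and $\hat F_0$ is the empirical distribution function of the control scores. With $g_n$ the proportion of cases in $S_n$, the estimator is
$$\phi_n=g_n\rho+(1-g_n)\mathrm{CV}(T).\tag{3}$$
It averages each fit's empirical ROC curve with signed weights and requires no density estimate.

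**Theorem 3.** *Let $r_n=(\beta/\log n)^{s/(s+2)}$. The minimax error for the SCRNP over $\mathcal C_s(\beta)$ lies between $c(n^{-1/2}+r_n)$ and $C(n^{-1/2}+r_n)$, and (3) attains the upper bound. The lower bound holds even for strongly stable learners whose performance $\phi_{0,\psi_n}$ is nonrandom.*

The proof is in Appendices C and D. By the last statement, the difficulty does not come from variation in performance between runs, and it applies to $\phi_{0,\psi_n}$ itself. For example, take $s=2$ and $\beta=n^{-1/2}$. Over the same strongly stable learners, the AUC is estimable at rate $n^{-1/2}$, while the best rate for the SCRNP is $n^{-1/4}(\log n)^{-1/2}$.

### 5.3 Functions of means

Let $\Phi(\psi)=f(P_0\ell_\psi)$, where $\ell_\psi(o)=\ell(\psi(x),y)\in[0,1]^d$ is Lipschitz in the score and $f\in C^s([-1,2]^d)$. Smooth examples include $R^2$, correlation and the linear calibration slope, when their denominators are bounded away from zero. The absolute calibration error $|\mathrm E\psi(X)-\mathrm EY|$ has $s=1$.

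Here it helps to use several validation sizes at once. Let $p_j$ be a best uniform approximation to $f$ of degree at most $2^j$. Put $q_1=p_1$ and $q_j=p_j-p_{j-1}$ for $j\ge2$. Let $T_j$ be the polar form of $q_j$, evaluated at $m_j=\lceil M4^j/j\rceil$ validation losses. With $J=\lceil\frac13\log_2(\log n/\beta)\rceil$, define
$$\phi_n=\sum_{j=1}^J\mathrm{CV}(T_j).\tag{4}$$
Most of the metric is estimated from fits that omit few observations. Large validation samples are used only for small corrections, which limits the bias they introduce.

**Theorem 4.** *Let $s>0$, $s\ne3$, and $r_n=\beta+(\beta/\log n)^{s/3}$. For every $\beta$-stable learner, (4) satisfies $\|\phi_n-\bar\phi_n\|_2\le C(n^{-1/2}+r_n)$. This is the order of the minimax error for $\Phi(\psi)=(P_0\psi-1/2)_+^s$ and, with $s=1$, for the absolute calibration error.*

Together, Theorem 4 and Corollary 1 place the boundary at three derivatives.

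### 5.4 Confidence intervals

Let $D_\psi$ be the gradient of the metric at $P_0$ for a fixed $\psi$. For functions of means, $D_\psi=\nabla f(P_0\ell_\psi)^\top(\ell_\psi-P_0\ell_\psi)$. For the SCRNP, the gradient derived by Benkeser et al. (2020) can be written as $D_\psi=(y-g_0)\{\rho-R_\psi(\rho)\}+(1-g_0)D^R_\psi$, where
$$D^R_\psi(o)=\frac{1-y}{1-g_0}\{I(u_\psi(x)\le\rho)-R_\psi(\rho)\}-\frac y{g_0}R_\psi'(\rho)\{I(u_\psi(x)\le\rho)-\rho\}.$$
Put $D_n(o)=\mathrm ED_{\psi_n}(o)$ and $\sigma_n^2=P_0D_n^2$.

To estimate $\sigma_n^2$, withhold a set $V$ of $m'=\lceil n^{1/4}\rceil$ observations and run the learner $m'$ times on the rest. For each run, estimate $D_\psi$ by substituting empirical quantities from $V$. For the SCRNP, estimate $R'_\psi(\rho)$ by a difference quotient with step $m'^{-1/4}$, truncated to $[0,H]$, and truncate the estimate of $g_0$ to $[\gamma,1-\gamma]$. Average the estimated gradients over the runs, and let $\hat\sigma_n^2$ be the mean square of this average on $V$.

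**Theorem 5.** *In the setting of Theorem 3, or of Theorem 4 with $s>1$, suppose that $r_n=o(n^{-1/2})$. Then*
$$\phi_n-\bar\phi_n=P_nD_n+o_p(n^{-1/2}),\qquad\hat\sigma_n-\sigma_n=o_p(1).$$
*If $\liminf\sigma_n>0$, then $n^{1/2}(\phi_n-\bar\phi_n)/\hat\sigma_n$ converges in distribution to a standard normal variable.*

The proof is in Appendix E. The resulting Wald interval also covers $\phi_{0,\psi_n}$ at the nominal level whenever $\mathrm E\,\mathrm{var}(\phi_{0,\psi_n}\mid S_n)=o(n^{-1})$.

## 6 Discussion

When training is not reproducible, the conflict identified by Benkeser et al. (2020) belongs to the estimation problem itself. Its severity depends on how well the metric can be approximated by polynomials. It disappears for the AUC and can be removed for smooth functions of means. For the SCRNP it imposes a polynomial loss, and a validation size of order $\beta^{-2/(s+2)}(\log n)^{-s/(s+2)}$ attains the optimal rate.

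The results have limitations. The lower bounds are worst-case statements, proved with artificial interpolating learners. They do not apply if the analyst can couple runs so that the fits stay close, which gives a statistical reason to value reproducible training. The optimal tuning uses $s$ and $\beta$, and we have not studied finite-sample constants or numerical performance. The exact rates for functions of means at $s=3$, and for the SCRNP at $s\ge3$, remain open.

## Appendix A: Polynomials

We use the following classical facts. For (F1)–(F4), see Timan (1963) and DeVore and Lorentz (1993). For (F5), see Lepski et al. (1999) or Cai and Low (2011).

- **(F1)** A function $f\in C^s$ on a fixed cube is uniformly within $C\|f\|_{C^s}k^{-s}$ of a polynomial of degree at most $k$.
- **(F2)** A univariate polynomial of degree at most $k$ satisfies $|q^{(r)}(0)|\le k^r\sup_{[-1,1]}|q|$. Applied coordinatewise, this gives $|\partial^\alpha q|\le k^{|\alpha|}\sup_{[-1,2]^d}|q|$ on $[0,1]^d$.
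- **(F3)** If an entire function $G$ is bounded by $L$ on the ellipse with foci $\pm1$ and semi-axes $\cosh\theta$ and $\sinh\theta$, then $\mathcal E_k(G)\le2Le^{-k\theta}/(e^\theta-1)$.
- **(F4)** If $\mathcal E_k(\varphi)=O(k^{-s})$ for a noninteger $s$, then $\varphi\in C^s$ on compact subintervals of $(-1,1)$.
- **(F5)** For continuous $\varphi$, there are probability measures $\pi_0,\pi_1$ on $[-1,1]$ with the same first $k$ moments and $\int\varphi\,d(\pi_1-\pi_0)=2\mathcal E_k(\varphi)$.

*Proof of Lemma 1.* For a fixed $z$, expand
$$\prod_{i=1}^m\{1+(z_i-z)^\top\zeta\}=\sum_\alpha c_\alpha\zeta^\alpha,\qquad\zeta\in\mathbb C^d.$$
Then
$$\hat q_m(z_1,\dots,z_m)=\sum_\alpha\frac{(m-|\alpha|)!}{m!}\,c_\alpha\,\partial^\alpha q(z),$$
because the right side is symmetric, is affine in each $z_i$, and reduces to Taylor's formula on the diagonal. The identity holds for every $z$, so we may take $z=\bar z$.

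Use $|1+w|\le\exp(\operatorname{Re}w+|w|^2/2)$ and $\sum_i(z_i-\bar z)=0$. On the polydisc of radius $t$, the product is then at most $\exp(md^2t^2/2)$ in modulus. For $|\alpha|=r$, Cauchy's estimate with $t^2=r/(md^2)$ gives $|c_\alpha|\le(emd^2/r)^{r/2}$. (A scalar bound of this type appears in Gopalan and Yehudayoff, 2014.) Finally, $m!/(m-r)!\ge(m/e)^r$. ∎

Since $r^r\ge r!$, the Cauchy–Schwarz inequality gives $1+\sum_{r\ge1}(x/r)^{r/2}\le2e^x$. Hence, for any $C',\eta>0$, there is an $M$ such that, for $k\ge2$,
$$1+\sum_{r\ge1}\Big(\frac{C'k^2}{mr}\Big)^{r/2}\le2k^\eta\quad\text{whenever }m\ge Mk^2/\log k.\tag{5}$$

**Lemma 2.** *For $i\le m$, let $\mu_i$ be a probability measure, and let $|\chi_i|\le1/2$ with $\int\chi_i\,d\mu_i=0$. Let $Q_t$ be the product of the measures $(1+t\chi_i)\,d\mu_i$. If two probability measures $\pi,\pi'$ on $[-1,1]$ have the same first $k\ge1$ moments, then the mixtures $\int Q_t\,d\pi$ and $\int Q_t\,d\pi'$ are within $8m\,e^{-k^2/(4m)}$ in total variation.*

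*Proof.* For any event, its probability $G(t)$ under $Q_t$ is a polynomial of degree at most $m$. Its probabilities under the two mixtures differ by at most $2\mathcal E_k(G)$, which vanishes if $m\le k$.

Suppose $m>k$. For real $x,y$ with $|x|\le3/2$, we have $1+x\chi_j\ge1/4$, and so
$$|1+(x+\mathrm iy)\chi_j|\le1+x\chi_j+y^2/2.$$
Integration gives $|G(x+\mathrm iy)|\le e^{my^2/2}$. For $\theta=k/(2m)\le1/2$, it follows that $|G|\le e^{m\theta^2}$ on the ellipse in (F3). Therefore $\mathcal E_k(G)\le(4m/k)e^{-k^2/(4m)}$. ∎

## Appendix B: Proofs of Theorem 2 and Proposition 1

*Proof of Theorem 2.* Let $U$ be the conditional mean of $\mathrm{CV}(T)$ given $S_n$. By (iii), $\|\mathrm{CV}(T)-U\|_2\le vB^{-1/2}$.

For a validation sample $V$ and a training sample $W$, put
$$h(V;W)=\mathrm E_\xi T(\psi_{W,\xi};V)-\bar\tau(W).$$
By (i) and stability, $|\bar\tau(S_n\setminus V)-\bar\tau(S_n)|\le m\lambda\beta$. Thus $U-\bar\tau(S_n)$ is within $m\lambda\beta$ of the average of $h(V;S_n\setminus V)$ over all $V$. Write $h=h_0+h_1$, where $h_0(V)$ is the mean of $h(V;W)$ over an independent $W$ of size $n-m$.

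The average of $h_0$ is an ordinary centered U-statistic, with linear projection $P_nD_T$ and $\|h_0\|_2\le v$. Let $\zeta_r$ be the variance of a Hoeffding component of $h_0$ of order $r$. The rest of the U-statistic has variance
$$\sum_{r\ge2}\binom mr^2\binom nr^{-1}\zeta_r\le\Big(\frac mn\Big)^2\sum_r\binom mr\zeta_r\le\Big(\frac{mv}n\Big)^2.$$

It remains to treat $h_1$. Put $\Lambda=a\beta+b\beta^{1/2}$. By stability, (ii), and the inequalities of Minkowski and Jensen, deleting one element of $W$ changes $h(\cdot\,;W)$ by at most $\Lambda$ in $L^2$. By the Efron–Stein inequality, the expected conditional variance of $h$ with respect to any $j$ training observations is at most $j\Lambda^2$. In particular, $\mathrm Eh_1^2\le n\Lambda^2$.

For disjoint $V$ and $V'$, let $G=h_1(V;S_n\setminus V)$ and $G'=h_1(V';S_n\setminus V')$. Let $\mathrm E_V$ integrate out the observations in $V$. Since $\mathrm E_VG=\mathrm E_{V'}G'=0$,
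$$\mathrm E(GG')=\mathrm E\{(G-\mathrm E_{V'}G)(G'-\mathrm E_VG')\}\le m\Lambda^2.$$
An average of $h_1$ over $K=\lfloor n/m\rfloor$ disjoint sets therefore has second moment at most $n\Lambda^2/K+m\Lambda^2\le3m\Lambda^2$. The average over all $V$ is a mean of such averages over permutations of the data, so it obeys the same bound. Adding the four errors gives (1). ∎

*Proof of Proposition 1.* Let $T(\psi;o_1,o_2)=y_1(1-y_2)I\{\psi(x_1)>\psi(x_2)\}$. Its mean is $\tau=p\Phi$, where $p=g_0(1-g_0)$. Write $\bar T(W;o_1,o_2)$ for its mean over seeds.

Apply strong stability twice. For any fixed $W,o_3,o_4$ and almost all $(o_1,o_2)$, adding $o_3,o_4$ to $W$ changes $\bar T$ by at most
$$e_W(o_1,o_2)=y_1(1-y_2)\,\mathrm{pr}_\xi\{|\psi_{W,\xi}(x_1)-\psi_{W,\xi}(x_2)|\le4\beta\}.$$
The mean of $e_W$ is at most $8H\beta$, which also bounds the change in $\bar\tau$.

Let $G_{12}$ be $\bar T-\bar\tau$ for the pair $(O_1,O_2)$, with that pair withheld, and define $G_{34}$ likewise. Let $G_{12}^-$ and $G_{34}^-$ be the versions trained on $W=S_n\setminus\{O_1,\dots,O_4\}$. Each of these four variables has mean zero over its own pair, so
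$$\mathrm E(G_{12}G_{34})=\mathrm E\{(G_{12}-G_{12}^-)(G_{34}-G_{34}^-)\}.$$
The two factors are bounded in absolute value by $e_W(O_1,O_2)+8H\beta$ and $e_W(O_3,O_4)+8H\beta$. These bounds are independent given $W$, so the expectation is at most $(16H\beta)^2$.

Different pairs use independent seeds, and only a fraction $O(1/n)$ of pairs overlap a given pair. The average $U$ of $T$ over ordered withheld pairs thus satisfies $\|U-p\bar\phi_n\|_2\le C(n^{-1/2}+\beta)$. Finally, $U=\hat p\phi_n$, where $\hat p$ is the average of $Y_i(1-Y_j)$ over $i\ne j$. Since $\|\hat p-p\|_2\le Cn^{-1/2}$ and $0\le\phi_n\le1$, the result follows. ∎

## Appendix C: Upper bounds in Theorems 3 and 4

### C.1 SCRNP

*The kernel.* Let $l$ be the largest odd integer with $8l\le k$. The function
$$N(x)=\Big[\frac{\sin\{l\arcsin(x/2)\}}{lx/2}\Big]^8$$
is a polynomial of degree $8(l-1)$. On $[-2,2]$ it lies between $0$ and $\min\{1,(2/(l|x|))^8\}$, and it is at least $(2/\pi)^8$ when $|x|\le1/l$.

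Set $\kappa(u)=lN(u-\rho)\,p(l(u-\rho))$ for a quadratic $p$. The moment conditions in (2) form a linear system for the coefficients of $p$, with matrix entries $\int_0^1lN(u-\rho)\{l(u-\rho)\}^{i+j}du$ for $0\le i,j\le2$. The lower bound on $N$ keeps the smallest eigenvalue away from zero. The coefficients are therefore bounded, and (2) follows.

*The weights.* Suppose $m_0,m_1\ge\gamma m/2$, and let $x_i=(i-1)/(m_1-1)$. Unbiasedness of the polar form for Bernoulli variables shows that $m_1w_i$ is the value of $\hat\kappa_{m_1-1}$ at $i-1$ ones and $m_1-i$ zeros. By (2) and (F2),
$$|\kappa^{(r)}(x_i)|\le Ck^{r+1},\qquad\frac1{m_1}\sum_i|\kappa^{(r)}(x_i)|\le Ck^r,$$
and $|\kappa^{(r)}(x_i)|\le Ck^{-5}(4k/\gamma)^r$ when $|x_i-\rho|>\gamma/2$. For the second bound, apply (F2) to $x\mapsto m_1^{-1}\sum_i\pm\kappa(x_i+x)$, which is bounded by $C$ on $[-1,1]$ for all choices of signs. For the third, rescale (F2) to the interval $x_i\pm\gamma/4$.

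Put $\eta=(3-s)/4$. For large $M$, Lemma 1 and (5) give
$$\max_i|w_i|\le\frac{Ck^{1+\eta}}m,\qquad\sum_i|w_i|\le Ck^\eta,\qquad\sum_{i:|x_i-\rho|>\gamma/2}|w_i|\le Ck^{\eta-5}.\tag{6}$$

*The mean.* Given the outcomes, the variables $U_{(i)}=F_{\psi,1}(c_{(i)})$ are uniform order statistics with densities $b_i$, and $\mathrm E\hat F_0(c_{(i)})=\mathrm ER_\psi(U_{(i)})$. Hence
$$\tau(\psi)=\pi(g_0)\Theta_\psi,\qquad\Theta_\psi=\int_0^1\kappa(u)R_\psi(u)\,du,$$
where $\pi(g_0)=\mathrm{pr}(m_0,m_1\ge\gamma m/2)$. Hoeffding's inequality gives $|1-\pi(g_0)|+|\pi'(g_0)|\le Cme^{-cm}$.

On all of $[0,1]$, $R_\psi$ is within $C|u-\rho|^s$ of its Taylor polynomial at $\rho$ of degree $\lceil s\rceil-1\le2$. By (2),
$$|\tau(\psi)-R_\psi(\rho)|\le Ck^{-s}.\tag{7}$$

*Condition (i).* Local smoothness and boundedness give
$$|R_\psi(u')-R_\psi(u)|\le C|u'-u|\quad\text{for }|u-\rho|\le\gamma/2\text{ and all }u'.\tag{8}$$
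The density bound gives $\|u_\psi-u_{\psi'}\|_\infty\le2H\delta$. Consequently $|R_\psi-R_{\psi'}|\le C\delta$ within $\gamma/2$ of $\rho$, and $\int_0^1|R_\psi-R_{\psi'}|\le2H\delta$. Since $\int_0^1|\kappa|\le C$ and $\kappa$ is bounded away from $\rho$, condition (i) holds with $\lambda=C$.

*Condition (ii).* Condition on the outcomes. When $\psi$ is replaced by $\psi'$, each control score and each ordered case score moves by at most $\delta$. So $|T(\psi)-T(\psi')|$ is at most the average, over the control scores $x$, of
$$G(x)=\sum_i|w_i|\,I(|x-c_{(i)}|\le2\delta).$$
Given the case scores, $G$ has mean at most $4H\delta\sum_i|w_i|$ and second moment at most
$$4H\delta\sum_{i,j}|w_i||w_j|\,I(|U_{(i)}-U_{(j)}|\le4H\delta).$$
The spacing $U_{(i+j)}-U_{(i)}$ has the law of $U_{(j)}$. Thus, for each $i$, the expected number of indices $j$ counted here is at most $1+8Hm\delta$. The controls are independent, so (6) yields
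$$\|T(\psi)-T(\psi')\|_2^2\le Ck^{2\eta}\Big\{\delta^2+\frac{k\delta(1+m\delta)}{m^2}\Big\}.$$
Condition (ii) holds with $a=Ck^\eta$ and $b=Ck^{\eta+1/2}/m$.

*Condition (iii).* Given the outcomes, (8) shows that $\hat F_0(c_{(i)})$ has standard deviation at most $Cm^{-1/2}$ when $|x_i-\rho|\le\gamma/2$. By (6), $T$ has conditional standard deviation at most $Ck^\eta m^{-1/2}+Ck^{\eta-5}\le C$. Also $|\Theta_\psi|\le C$, so (iii) holds with $v=C$.

*The gradient.* The function $\dot T_\psi$ is the gradient of $P\mapsto\mathrm E_PT(\psi)$ at $P_0$. Put $\mathcal K(u)=\int_u^1\kappa(t)\,dt$ and $\mathcal L(u)=\int_u^1\kappa\,dR_\psi$, so that $\Theta_\psi=\int\mathcal K(F_{\psi,1})\,dF_{\psi,0}$. Differentiating along submodels with bounded scores gives
$$\dot T_\psi(o)=\frac{1-y}{1-g_0}\{\mathcal K(u_\psi(x))-\Theta_\psi\}-\frac y{g_0}\Big\{\mathcal L(u_\psi(x))-\int_0^1\mathcal L\Big\}+O(me^{-cm}).$$
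By (2), $\mathcal K$ and $\mathcal L$ are bounded. Outside any neighborhood of $\rho$, they are uniformly close to $I(u\le\rho)$ and $R'_\psi(\rho)I(u\le\rho)$, respectively, for large $k$. Since $\mathrm{pr}\{|u_\psi(X)-\rho|\le\epsilon\}\le C\epsilon$,
$$|\dot T_\psi|\le C,\qquad\sup_\psi\|\dot T_\psi-D_\psi^R\|_2\to0.\tag{9}$$

*Conclusion.* We have $\log k\asymp\log n$, $m=o(n)$ and $m\beta\asymp k^{-s}\asymp r_n$. In (1), both $m^{1/2}a\beta$ and $vm/n$ are $O(m\beta)$. Moreover,
$$m^{1/2}b\beta^{1/2}\le Ck^{\eta-(3+s)/2}\log k=o(k^{-s}),$$
because $\eta<(3-s)/2$. Write $\bar R=\mathrm E_\xi R_{\psi_{S_n,\xi}}(\rho)$. Theorem 2 and (7) give
$$\|\mathrm{CV}(T)-\bar R-P_nD_T\|_2\le C(r_n+B^{-1/2}).\tag{10}$$
By (9), $\|P_nD_T\|_2\le Cn^{-1/2}$. The upper bound now follows from the identity
$$\phi_n-\bar\phi_n=(g_n-g_0)(\rho-\bar R)+(1-g_n)\{\mathrm{CV}(T)-\bar R\}.\tag{11}$$
∎

### C.2 Functions of means

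By (F1), $|q_j|\le C2^{-js}$ on $[-1,2]^d$. Put $\eta=\min(s,1)/2$. The derivative of a polar form $\hat q_m$ in one argument is $m^{-1}$ times the polar form of $\nabla q$ in the other arguments. Hence (F2), Lemma 1 and (5) show that $T_j$ satisfies the conditions of Theorem 2 with
$$\lambda=C2^{j(1-s)},\qquad a=C2^{j(1-s+\eta)},\qquad b=0,\qquad v=C2^{j(\eta-s)}.$$
Since $\beta\ge1/n$, the right side of (1) is at most $C\beta2^{j(3-s)}/j+C2^{j(\eta-s)}B^{-1/2}$.

Sum over $j\le J$. The first terms contribute $O(\beta)$ if $s>3$, and $O(\beta2^{J(3-s)}/J)=O(2^{-Js})$ if $s<3$. The second terms contribute $O(B^{-1/2})$. Also $|f-p_J|\le C2^{-Js}$. Therefore
$$\Big\|\phi_n-\bar\phi_n-P_n\sum_{j\le J}D_{T_j}\Big\|_2\le C(r_n+B^{-1/2}).\tag{12}$$

The gradient $\dot T_{j,\psi}=\nabla q_j(P_0\ell_\psi)^\top(\ell_\psi-P_0\ell_\psi)$ is bounded by $C2^{j(1-s)}$. For $s>1$, the linear term in (12) has norm $O(n^{-1/2})$. For $s\le1$, its norm is at most $CJ2^{J(1-s)}n^{-1/2}$. This is $O(2^{-Js})$, since $2^J\le2(n\log n)^{1/3}$. ∎

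## Appendix D: Lower bounds

### D.1 A common construction

Let $X=(Y,Z)$, where $Z$ is uniform on $(0,1]$ and independent of $Y$. Put $N=2n^2$. Let the seed contain independent uniform variables $\xi_1,\dots,\xi_N$, and let $U(z)$ be the fractional part of $Nz+\xi_{\lceil Nz\rceil}$. For every seed, $U(Z)$ is uniform.

For a training sample $S$, let $m$ be $n$ minus the number of distinct covariate values in $S$. Adding an observation changes $m$ by at most one. Independently of the $\xi_j$, the learner draws a pair of continuous distribution functions $(F_0,F_1)$ from a law depending only on $m$. It returns
$$\psi(y,z)=F_y^{-1}(U(z)),$$
except that it returns $y$ at the training covariates. Then $F_{\psi,y}=F_y$.

With probability at least $3/4$, the values $\lceil NZ_i\rceil$ are distinct. Given such data, a call that omits $m$ observations reveals only their $m$ scores. Given a fresh pair $(F_0,F_1)$, these are independent draws from the $F_{Y_i}$.

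We will construct two such learners with the following properties. Their responses have the same law for $m\ge m_*$, and are within $8m_*e^{-k^2/(4m_*)}$ in total variation for $m<m_*$, where
$$m_*\le n,\qquad k^2\ge4(A+2)\,m_*\log n.\tag{13}$$
Couple the at most $n^A$ calls one at a time. The two laws of everything the estimator sees are then within $1/4+8/n\le1/2$ in total variation. If the two targets are constants differing by $\Delta$, the two mean absolute errors sum to at least $\Delta/2$. The minimax error is thus at least $\Delta/4$.

### D.2 Theorem 1 and its consequences

*Proof of Theorem 1.* Give $Y$ its law under $\nu_0$, and take $\pi_0,\pi_1$ from (F5). By (F1), every 1-Lipschitz function on $[-1,1]$ is within $C/k$ of a polynomial of degree $k$. Kantorovich duality then bounds the Wasserstein distance $W_1(\pi_0,\pi_1)$ by $C_0/k$, for an absolute constant $C_0$.

Put $m_*=\lceil C_0/(\gamma k\beta)\rceil$. Both learners draw $t$ and use the conditional distribution functions of $\nu_t$. The first draws $t$ from $\pi_0$, and the second from
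$$\pi_0+(1-m/m_*)_+(\pi_1-\pi_0).$$
The conditional distribution functions are $\frac12$-Lipschitz in $t$ and have densities at least $\gamma/2$. Their inverses are therefore $\gamma^{-1}$-Lipschitz in $t$. Consecutive mixing laws are within $C_0/(km_*)\le\gamma\beta$ in $W_1$, so both learners are $\beta$-stable.

All the mixing laws have the same first $k$ moments, so Lemma 2 gives the required bound on the responses. Since $k\beta\to0$, we have $k^2/m_*\ge\gamma k^3\beta/(2C_0)$, and (13) holds for large $C_1$. The targets are $\int\varphi\,d\pi_0$ and $\int\varphi\,d\pi_1$, which differ by $2\mathcal E_k(\varphi)$. This proves the first claim.

If $\varphi$ is not constant, there are $t,t'$ with $|t-t'|\le n^{-1/2}$ and $|\varphi(t)-\varphi(t')|\ge cn^{-1/2}$. Let the covariate be the score, let the learner always return the identity, and take $P_0=\nu_t$ or $\nu_{t'}$. The chi-squared divergence between these laws is at most $1/(2n)$. The two samples are therefore within $1/2$ in total variation, and the same two-point bound applies. ∎

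*Proof of Corollary 1.* At $\beta=n^{-1/2}$, the degree $k$ runs through all large integers, and $n^{-1/2}\asymp k^{-3}\log k$. Hence $\mathcal E_k(\varphi)=O(k^{-3}\log k)$, and (F4) applies. ∎

*Lower bound in Theorem 4.* Take uniform scores, $g_0=1/2$ and $\chi(u,y)=u-1/2$. The two metrics give $\varphi(t)=(t/12)_+^s$ and $\varphi(t)=|t|/12=(2t_+-t)/12$. By Theorem 1 and $\beta\le n^{-1/2}$, it suffices to recall why $\mathcal E_k(t_+^s)\ge ck^{-s}$.

By monotonicity, we may take $k$ to be a power of two. Fix an integer $r>s$. Apply (F1) and (F2) to the differences of successive best approximations of dyadic degree. This shows that the best approximation of degree $k$ has $r$th derivative at most $Ck^{r-s}$ on $[-1/2,1/2]$. The $r$th difference of $t_+^s$ on the points $h,0,\dots,-(r-1)h$ equals $h^s$, so
$$h^s\le2^r\mathcal E_k(t_+^s)+Ch^rk^{r-s}.$$
Taking $h$ to be a small multiple of $1/k$ finishes the proof. ∎

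### D.3 Lower bound in Theorem 3

Let $g_0=1/2$. For the term $n^{-1/2}$, use the last step in the proof of Theorem 1, with uniform scores and $\chi(u,y)=(1-y)(1/2-u)$. Then $R_\psi(u)=u+tu(1-u)/2$, so these instances belong to $\mathcal C_s(\beta)$.

For the term $r_n$, put
$$k=\lceil C_1(\log n/\beta)^{1/(s+2)}\rceil,\quad h=\frac2{k+1},\quad\epsilon_*=c_1k^{-s},\quad m_*=\Big\lceil\frac{2\epsilon_*}\beta\Big\rceil,$$
and let $\epsilon_m=\epsilon_*(1-m/m_*)_+$. Here $c_1$ is small and $C_1$ is large. Since $\epsilon_*/\beta\to\infty$, condition (13) holds.

Choose two smooth functions on $[0,1]$. The first, $\Gamma$, vanishes at $0$ and $1$, has $|\Gamma'|\le1/2$, and equals $c_0=\gamma/4$ on $[\rho-3\gamma,\rho+3\gamma]$. The second, $\omega$, takes values in $[0,1]$, is supported in that interval, and equals one on $[\rho-2\gamma,\rho+2\gamma]$.

Let $t$ be a sum of $k+1$ independent uniform variables on $[-h/2,h/2]$, so that $|t|\le1$. The learner with sign $\sigma\in\{-1,1\}$ draws $t$ and uses
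$$F_1(x)=x+t\Gamma(x),\qquad F_0(x)=F_1(x)+\Omega(x),$$
where
$$\Omega(x)=\sigma\epsilon_m\,\omega(x)\cos\Big\{\frac{2\pi}h\Big(t+\frac{x-\rho}{c_0}\Big)\Big\}.$$

*Membership in the class.* We have $|\Omega'|\le Cc_1k^{1-s}$ and $\Omega'\Gamma'=0$. Both densities therefore lie in $[1/2,3/2]$. For $|u-\rho|\le\gamma$, $F_1^{-1}(u)=u-c_0t$, and hence
$$R_\psi(u)=u+\sigma\epsilon_m\cos\{2\pi(u-\rho)/(c_0h)\}.$$
For small $c_1$, this function has $C^s$ norm at most $2\le H$. With the seed held fixed, changing $m$ by one moves $F_0^{-1}$ by at most $2\epsilon_*/m_*\le\beta$. Both learners are thus strongly $\beta$-stable and belong to $\mathcal C_s(\beta)$. On the full sample, every run has SCRNP equal to $\rho+\sigma\epsilon_*/2$.

*Indistinguishability.* The learners agree for $m\ge m_*$. For $m<m_*$, we reveal in addition the phase
$$\vartheta=\{t+(1-\sigma)h/4\}\bmod h.$$
It is uniform under both learners, and it determines $\Omega$ by the same formula under both.

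We now use a property familiar from dithered quantization (Gray and Stockham, 1993). For $r\le k$ and every integer $j\ne0$,
$$\mathrm E\big(t^re^{2\pi\mathrm ijt/h}\big)=0.$$
Indeed, each monomial in the expansion of $t^r$ omits one of the $k+1$ summands, and the exponential factor of that summand has mean zero. It follows that $\mathrm E(t^r\mid\vartheta)=\mathrm Et^r$ almost surely, under either learner.

Given $(\vartheta,t)$, a case score has density $1+t\Gamma'$ and a control score has density $(1+t\Gamma')(1+\Omega')$. Lemma 2 applies conditionally on $\vartheta$, with $\chi_i=\Gamma'$ and with $\mu_i$ of density $1$ or $1+\Omega'$. Section D.1 now gives the lower bound $\epsilon_*/4\ge cr_n$. ∎

## Appendix E: Proof of Theorem 5

The hypothesis implies $n^{1/2}\beta\to0$. In both examples, for each $\epsilon>0$, the map $\psi\mapsto D_\psi\in L^2(P_0)$ is uniformly within $\epsilon$ of a map that is Lipschitz for $\|\cdot\|_\infty$, with a constant $C_\epsilon$ independent of $n$.

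For functions of means, use a partial sum of the uniformly convergent series $D_\psi=\sum_j\dot T_{j,\psi}$. For the SCRNP, replace the indicators by ramps and $R'_\psi(\rho)$ by a difference quotient. Section C.1 shows that $u_\psi$, and $R_\psi$ near $\rho$, are Lipschitz in $\psi$.

Apply stability and the Efron–Stein inequality to the Lipschitz map. For the first $n-m$ observations $S_{n-m}$, this gives
$$\big[\mathrm E\,P_0\{\bar D(S_{n-m})-D_n\}^2\big]^{1/2}\le2\epsilon+C_\epsilon(m+n^{1/2})\beta.\tag{14}$$
The left side therefore tends to zero whenever $m\beta\to0$. The same argument applies to $D^R_\psi$, to $R_\psi(\rho)$, and to each fixed $\dot T_{j,\psi}$.

For functions of means, it follows that $\|D_{T_j}-\mathrm E\dot T_{j,\psi_n}\|_2\to0$ for each $j$. These differences are bounded by the summable sequence $C2^{j(1-s)}$. Hence $\|\sum_{j\le J}D_{T_j}-D_n\|_2\to0$, and (12) gives the linear expansion.

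For the SCRNP, $m\beta\asymp r_n\to0$. By (9) and (14), $\|D_T-\mathrm ED^R_{\psi_n}\|_2\to0$ and $\bar R-\mathrm E\bar R=o_p(1)$. The expansion follows from (10) and (11).

We turn to $\hat\sigma_n$. Let $P_V$ be the empirical distribution of $V$. The estimated gradients are bounded and satisfy $\sup_\psi\mathrm E\,P_V(\hat D_\psi-D_\psi)^2\to0$. For functions of means, this follows from uniform continuity of $\nabla f$. For the SCRNP, the Dvoretzky–Kiefer–Wolfowitz inequality and (8) show that $u_\psi$, and $R_\psi$ near $\rho$, are estimated with uniform error $O_p(m'^{-1/2})$. The difference quotient is thus consistent, and the estimated and true indicators disagree on a vanishing fraction of $V$.

The average of the true gradients over the $m'$ runs differs from $\bar D(S_n\setminus V)$ by $O(1/m')$ in mean square. The set $V$ is independent of its complement and $m'\beta\to0$, so (14) allows us to replace $\bar D(S_n\setminus V)$ by $D_n$. The triangle inequality gives $\hat\sigma_n-(P_VD_n^2)^{1/2}=o_p(1)$, and Chebyshev's inequality gives $P_VD_n^2-\sigma_n^2=o_p(1)$.

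Finally, the functions $D_n$ are deterministic, centered and uniformly bounded. The Lindeberg theorem completes the proof. ∎

## References

Airola A, Pahikkala T, Waegeman W, De Baets B, and Salakoski T (2011). An experimental comparison of cross-validation techniques for estimating the area under the ROC curve. *Computational Statistics & Data Analysis*, 55:1828–1844.

Austern M and Zhou W (2020). Asymptotics of cross-validation. arXiv:2001.11111.

Bayle P, Bayle A, Janson L, and Mackey L (2020). Cross-validation confidence intervals for test error. *Advances in Neural Information Processing Systems*.

Benkeser D, Petersen M, and van der Laan MJ (2020). Improved small-sample estimation of nonlinear cross-validated prediction metrics. *Journal of the American Statistical Association*, 115:1917–1932.

Bousquet O and Elisseeff A (2002). Stability and generalization. *Journal of Machine Learning Research*, 2:499–526.

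Cai TT and Low MG (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39:1012–1041.

Chen Y and Lei J (2026). Evaluating black-box classifiers via stable adaptive two-sample inference. arXiv:2604.05470.

DeVore RA and Lorentz GG (1993). *Constructive Approximation*. Springer.

Elisseeff A, Evgeniou T, and Pontil M (2005). Stability of randomized learning algorithms. *Journal of Machine Learning Research*, 6:55–79.

Forman G and Scholz M (2010). Apples-to-apples in cross-validation studies. *SIGKDD Explorations*, 12:49–57.

Giles MB (2008). Multilevel Monte Carlo path simulation. *Operations Research*, 56:607–617.

Gopalan P and Yehudayoff A (2014). Inequalities and tail bounds for elementary symmetric polynomials. Preprint.

Gray RM and Stockham TG (1993). Dithered quantizers. *IEEE Transactions on Information Theory*, 39:805–812.

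Jia Z, Imai K, and Li ML (2024). Cramming contextual bandits for on-policy statistical evaluation. arXiv:2403.07031.

Kale S, Kumar R, and Vassilvitskii S (2011). Cross-validation and mean-square stability. *Innovations in Computer Science*.

Kumar R, Lokshtanov D, Vassilvitskii S, and Vattani A (2013). Near-optimal bounds for cross-validation via loss stability. *International Conference on Machine Learning*.

Lei J (2025). A modern theory of cross-validation through the lens of stability. arXiv:2505.23592.

Lepski O, Nemirovski A, and Spokoiny V (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113:221–253.

Nachum I, Urbanke R, and Weinberger T (2026). Minimax limits of k-fold cross-validation via majority. arXiv:2605.25859.

O'Connell NS and Speiser JL (2026). A theory of cross-validation variance. arXiv:2611.14463.

Raginsky M, Rakhlin A, Tsao M, Wu Y, and Xu A (2016). Information-theoretic analysis of stability and bias of learning algorithms. *IEEE Information Theory Workshop*.

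Summers C and Dinneen MJ (2021). Nondeterminism and instability in neural network optimization. *International Conference on Machine Learning*.

Tian K, Kong W, and Valiant G (2017). Learning populations of parameters. *Advances in Neural Information Processing Systems*.

Timan AF (1963). *Theory of Approximation of Functions of a Real Variable*. Pergamon.

Vinayak RK, Kong W, Valiant G, and Kakade S (2019). Maximum likelihood estimation for learning populations of parameters. *International Conference on Machine Learning*.

Wu Y and Yang P (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 62:3702–3720.

Zhu L, Gürbüzbalaban M, Raj A, and Şimşekli U (2023). Uniform-in-time Wasserstein stability bounds for (noisy) stochastic gradient descent. *Advances in Neural Information Processing Systems*.

Zou H, Rahnama Rad K, and Maleki A (2026). A stability theory of cross-validation: bias and variance in high dimensions. arXiv:2612.22189.
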